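# Convex trace functions of well-structured sparse matrices via small linear matrix inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Positive semidefiniteness of a well-structured sparse matrix $A$ can be expressed by a chain of small linear matrix inequalities (LMIs). We determine which convex functions $\operatorname{Tr}f(A)$ can be treated similarly to high accuracy. Let $f$ be convex and Lipschitz continuous on $[-1,1]$, and let $A$ be $n\times n$ with $\|A\|\le1$. We show that $\operatorname{Tr}f(A)$ can be represented within accuracy $\epsilon$, for all well-structured patterns, at a cost per clique exceeding that of semidefiniteness by a factor polylogarithmic in $n/\epsilon$, if and only if $f$ has piecewise polynomial $\epsilon$-approximations whose degree and number of pieces are polylogarithmic in $1/\epsilon$. The construction covers powers $|x|^\alpha$ with $\alpha\ge1$ and, after rescaling, the exponential and the entropy. Necessity holds already for tridiagonal matrices and for chains of arbitrary convex constraints. For the trace norm of sufficiently long block-tridiagonal matrices with $p\times p$ blocks and small relative accuracy $\epsilon$, the optimal number of variables linking consecutive stages of a chain is $\Theta(p^2\ln^2(1/\epsilon))$.

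**Keywords** Semidefinite programming · Sparse matrices · Spectral functions · Chordal decomposition

**Mathematics Subject Classification** 90C22 · 90C25 · 15A60 · 41A15

## 1 Introduction

Consider a convex program
$$\min_x\{c^Tx+\operatorname{Tr}f(A[x]):x\in X\},\tag{1}$$
where $f$ is a convex function of one variable and $A[x]$ is a large sparse symmetric matrix depending affinely on $x$. Problems of this form include minimization of Schatten norms, entropy maximization and the exponential smoothing of eigenvalue problems. Our aim is to find out when the sparsity of $A[x]$ can be retained in a semidefinite reformulation of (1).

For the constraint $A[x]\succeq0$ the matter is well understood. Lu, Nemirovski and Monteiro [15] rewrite it, for "well-structured" patterns, as a sequence of small LMIs, and derive a similar description of the largest eigenvalue. For general chordal patterns see [2,12] and the survey [18]. The log-determinant is equally compatible with sparsity [4], and fast interior point methods exploit such decompositions [13,17].

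For other functions of the eigenvalues the situation is different. The exact representations in [5], and the approximations of logarithmic size in [11] (which follow the example of [6]), introduce dense $n\times n$ matrix variables. The simplest instance is the trace norm $\|A\|_1=\min\{\operatorname{Tr}Y:Y\succeq\pm A\}$, where the optimal $Y$ is generally dense even for tridiagonal $A$. The dual problem is completion to a contraction, which for band patterns is not decided by the fully specified submatrices [14]. (The smallest trace norm of a *completion* does decompose [13], but it is a different function.) We are thus led to the following question, which we have not found in the literature:

> For which convex $f$ can $\operatorname{Tr}f(A)$ be described, to high accuracy, by small convex constraints attached to the consecutive cliques of the pattern?

We answer it for Lipschitz continuous $f$ and matrices of bounded norm, with "small" meaning an overhead polylogarithmic in the order of the matrix and the inverse accuracy. The answer is a scalar condition: $f$ must be well approximable by piecewise polynomials. Operator convexity of $f$ is not required.

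The paper is organized as follows. Section 2 defines chains of constraints and the relevant approximation numbers. In Sect. 3 we obtain an exact representation for a class of elementary functions, in which the additional matrices of [15] are replaced with matrix-valued measures, and we truncate it to finitely many LMIs. In Sect. 4 we show that an increasing polynomial is a short sum of functions with operator monotone inverses, and use this to reduce a general convex $f$ to elementary ones. In Sect. 5 we prove the converse and find the sharp order of the number of linking variables for the trace norm. The lower bounds concern chains, and not arbitrary semidefinite lifts. For general $f$ we bound the sizes of the representations, and do not study the cost of computing their coefficients.

## 2 Chains of small convex constraints

Throughout, $\mathrm O(1)$ and the constants in $O(\cdot)$ are absolute. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_1$ for the trace norm and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. A matrix indexed by a subset is padded with zeros when combined with a larger matrix. Unless stated otherwise, $0<\epsilon\le1/3$.

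**Sparsity structures.** As in [15], let $v$ be a nonnegative integer vector with $i+v_i\le n$, and let $\mathbf S^{(v)}$ consist of the symmetric matrices with $A_{ij}=0$ for $j>i+v_i$. Let $i_1<\dots<i_m=n$ be the values of $i+v_i$, let $i_0=0$, and put
$$V_k=\{1,\dots,i_k\},\quad N_k=V_k\setminus V_{k-1},\quad J_k=\{i\le i_k:i+v_i\ge i_k\},\quad J_k'=J_k\setminus N_k .$$
Then $N_k\subset J_k$, $J'_1=\emptyset$, $J'_{k+1}\subset J_k$, and for $A\in\mathbf S^{(v)}$
$$A_{ij}=0\qquad(i\in V_k\setminus J_k,\ j\in N_k).\tag{2}$$
Let $\ell\le m$ be the largest number of sets $J_k$ having a common index. For block-tridiagonal matrices with $p\times p$ blocks, $|J_k|\le2p$ and $\ell\le2$. Any pattern of treewidth $\tau\ge1$ can be reordered so that $|J_k|=O(\tau\ln n)$, see [8].

**Chains.** A *chain* is a collection of convex sets $\mathcal C_1,\dots,\mathcal C_m$, called stages. Its *value* at $A\in\mathbf S^{(v)}$ is
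$$F(A)=\inf_{\xi,t}\Big\{\sum_{k=1}^mt_k:\ (A_{J_kN_k},\xi_{k-1},\xi_k,t_k)\in\mathcal C_k,\ k=1,\dots,m\Big\}.$$
Here $\xi_k\in\mathbf R^{r_k}$ are the *linking variables*, with $r_0=r_m=0$. The chain is *semidefinite* if every stage is given by linear equations and LMIs, possibly with variables of its own. The LMIs of [15, Theorem 2] take this form after passing to partial sums of the additional variables. Their $k$-th stage has row size $|J_k|$ and $O(|J_k|^2)$ variables.

**Approximation numbers.** Let $\mathcal F$ be the set of convex 1-Lipschitz functions on $[-1,1]$. For $f\in\mathcal F$, let $d(f,\epsilon)$ be the smallest $d$ such that $[-1,1]$ can be cut into at most $d$ segments, on each of which $f$ is within $\epsilon$ of a polynomial of degree at most $d$.

For $|x|^\alpha/\alpha$ with fixed $\alpha\ge1$, we cut at the points $\pm2^{-j}$ down to distance $\epsilon$ from the origin and take Taylor polynomials at the midpoints. This bounds $d(f,\epsilon)$ by a multiple of $\ln(1/\epsilon)$. Cuts at $1-2^{-j}$ do the same for $e^{\beta(x-1)}/\beta$, uniformly in $\beta\ge1$. The argument also applies to $x\ln x$, continued by its tangent to the left of $\epsilon$ and divided by $\ln(1/\epsilon)$.

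In contrast, consider $f(x)=\frac16\sum_{j\ge0}4^{-j}\sum_{|i|\le2^j}|x-i2^{-j}|$. In the middle third of a segment of length at least $2/d$, the derivative $f'$ has a jump of order at least $d^{-2}$. An approximating polynomial has second derivative $O(d^6)$ on this segment, by Markov's inequality. Comparing second differences with a step of order $d^{-8}$ gives $d(f,\epsilon)\ge\epsilon^{-1/10}/\mathrm O(1)$.

## 3 Representation results for elementary trace functions

For a continuous function $\phi$ on $[-1,1]$, put $\phi_*(a)=\max_{|y|\le1}\{ay-\phi(y)\}$. We call $\phi_*$ *elementary* if
$$\phi(y)=cy-\sum_{j=1}^q\nu_j\ln(1-x_jy),\qquad \nu_j>0,\quad |x_j|<1 .$$
With $\Lambda=\max_{|y|\le1}|\phi'(y)|$ we have
$$\sum_j\frac{\nu_jx_j^2}{1-x_j^2}=\frac{\phi'(1)-\phi'(-1)}2\le\Lambda.\tag{3}$$
The choice $\phi=0$ gives $\phi_*(a)=|a|$.

### 3.1 An exact representation

Below, a *measure* is a finitely supported measure on $[-1,1]$ whose values are positive semidefinite matrices. The variables of stage $k$ are a measure $\mu_k$ with values indexed by $J_k$, and matrices $T_{kj}\succ0$, $j\le q$, indexed by $N_k$. Superscripts $1$ and $2$ refer to the parts $J_k'$ and $N_k$ of $J_k$. We set $D_k(x)=\operatorname{Diag}\{I_{J_k'},xI_{N_k}\}$. For $0<\gamma\le1$, consider the constraints
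$$\mu_k-\sum_j\nu_jT_{kj}\delta_{x_j}\ \text{ is a measure},\tag{4}$$
$$\int d\mu_k^{12}=A_{J_k'N_k},\qquad\int x\,d\mu_k^{22}=A_{N_kN_k}-cI,\tag{5}$$
$$\int\frac{D_k(x)\,d\mu_k(x)\,D_k(x)}{1-zx}\succeq\gamma\int\frac{d\mu_{k+1}^{11}(x)}{1-zx}\qquad(k<m),\tag{6}$$
and the objective
$$\mathrm{Cost}=\sum_k\Big[\operatorname{Tr}\int d\mu_k^{22}-\sum_j\nu_j\big(\ln\det T_{kj}+|N_k|\big)\Big].$$

**Theorem 1** *Let $\phi_*$ be elementary and $A\in\mathbf S^{(v)}$. Then $\operatorname{Tr}\phi_*(A)$ is the infimum of* Cost *subject to* (4)–(6), *with $\gamma=1$ and* (6) *imposed for all $z\in(-1,1)$.*

**Illustration.** When $m=1$ and $\phi=0$, we minimize the trace of the total mass of a measure with first moment $A$. An optimal measure puts the positive and negative parts of $A$ at $1$ and $-1$. When $m>1$, the one-parameter family (6) accounts for all the dense fill in these two matrices. The idea that one parameter suffices was suggested by Ameur's theorem [3], by which a quadratic $K$-functional governs simultaneous contractions for two Hilbert norms. That theorem is not used in the proofs.

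Theorem 1 follows from the next two lemmas, with $\gamma=1$, $\rho\to1$ and $\delta\to0$.

**Lemma 1** *Let $0<\rho<1$. If* (4), (5) *hold, and* (6) *holds for $|z|\le\rho$, then*
$$\mathrm{Cost}\ge\operatorname{Tr}\phi_*(A)-\big[1-\rho+\ell^2(1-\gamma)\big]\|A\|_1-3(1-\rho)\Lambda n .$$

*Proof* We first remove $\gamma$. Let $k(i)$ be defined by $i\in N_{k(i)}$, and replace $\mu_k$ with $E_k\mu_kE_k$, where $E_k=\operatorname{Diag}\{\gamma^{(k-k(i))/2}\}_{i\in J_k}$. This preserves (4) and Cost. It yields (6) with $\gamma=1$, and (5) for the matrix $\tilde A_{ij}=\gamma^{|k(i)-k(j)|/2}A_{ij}$.

The part of $A$ with $k(i)-k(j)=t$ vanishes for $|t|\ge\ell$. Its trace norm is at most $\|A\|_1$, since it is a Fourier coefficient of the family obtained by conjugating $A$ with the unitary matrices $\operatorname{Diag}\{e^{\mathrm ik(i)\theta}\}$. Hence
$$\|A-\tilde A\|_1\le\ell^2(1-\gamma)\|A\|_1.\tag{7}$$

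Let $Y=y(A)$, where $y(a)$ is a maximizer in the definition of $\phi_*(a)$. Consider the scaled Halmos dilation
$$Q=\rho\begin{bmatrix}Y&(I-Y^2)^{1/2}\\(I-Y^2)^{1/2}&-Y\end{bmatrix}.$$
Its first $n$ indices are auxiliary, and the remaining ones are $1,\dots,n$. Let $Q_k$ be the principal submatrix on the auxiliary indices and $V_k$. For $|x|\le1$ put
$$\mathcal R_k=(I-xQ_k)^{-1},\qquad G_k=(I-Q_k^2)\mathcal R_k,\qquad S_k=(\mathcal R_k)_{N_kN_k}.$$
Write $Q_k=\begin{bmatrix}Q_{k-1}&B\\B^T&C\end{bmatrix}$. We have $x^2G_k=I+xQ_k-(1-x^2)\mathcal R_k$, and block inversion gives
$$\mathcal R_k=\begin{bmatrix}\mathcal R_{k-1}&0\\0&0\end{bmatrix}+\begin{bmatrix}x\mathcal R_{k-1}B\\I\end{bmatrix}S_k\begin{bmatrix}x\mathcal R_{k-1}B\\I\end{bmatrix}^T .$$
With $D=\operatorname{Diag}\{I,xI_{N_k}\}$ and $Z=\begin{bmatrix}\mathcal R_{k-1}B\\I\end{bmatrix}$, these identities combine into
$$\begin{bmatrix}G_{k-1}&B\\B^T&I+xC\end{bmatrix}=DG_kD+(1-x^2)ZS_kZ^T,\tag{8}$$
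first for $x\ne0$, and then for $x=0$ by continuity.

We integrate (8) against $\mu_k$. Put $e_k=\int\langle G_{k-1},d\mu_k^{11}\rangle$, so that $e_1=0$, and put $e_{m+1}=0$. If $\Pi_z$ are the spectral projectors of $Q_k$, then
$$G_k=\sum_z\frac{1-z^2}{1-zx}\,\Pi_z,$$
where all $z$ satisfy $|z|\le\rho$. Therefore (6) gives $\int\langle DG_kD,d\mu_k\rangle\ge e_{k+1}$. For $k=m$ this inequality holds because $G_m\succeq0$. By (4), the last term of (8) contributes at least
$$\sum_j\nu_j(1-x_j^2)\langle S_k(x_j),T_{kj}\rangle\ge\sum_j\nu_j\Big[|N_k|+\ln\det T_{kj}+\ln\det\big((1-x_j^2)S_k(x_j)\big)\Big].$$

Now sum over $k$. The terms $e_k$ cancel. By (2) and (5), the terms containing $B$ and $C$ add up to $-\rho\langle Y,\tilde A-cI\rangle$. Since $Q/\rho$ is an involution with zero trace,
$$\prod_k\det S_k(x)=\frac{\det(I-xQ_0)}{\det(I-xQ)}=\frac{\det(I-\rho xY)}{(1-\rho^2x^2)^n}.$$
We obtain
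$$\mathrm{Cost}\ge\rho\langle Y,\tilde A\rangle-\operatorname{Tr}\phi(\rho Y)-n\sum_j\nu_j\ln\frac{1-\rho^2x_j^2}{1-x_j^2}.$$
By (3), the last sum is at most $2(1-\rho)\Lambda$. Also $\operatorname{Tr}\phi(\rho Y)\le\operatorname{Tr}\phi(Y)+(1-\rho)\Lambda n$. It remains to use (7) and $\langle Y,A\rangle-\operatorname{Tr}\phi(Y)=\operatorname{Tr}\phi_*(A)$. □

**Lemma 2** *For every $\delta>0$, the constraints of Theorem 1 have a solution with* $\mathrm{Cost}=\operatorname{Tr}\phi_*(A)+\delta n$ *in which the eigenvalues of $T_{kj}$ lie between $(1+|x_j|)^{-1}$ and $(1-|x_j|)^{-1}$.*

*Proof* Replacing $A$ with $A-cI$, we may assume $c=0$. With $Y=y(A)$ as above, put
$$W_j=(I-x_jY)^{-1},\qquad E=A-\sum_j\nu_jx_jW_j,\qquad X=|E|+\delta I+\sum_j\nu_jW_j .$$
Since $E=A-\phi'(Y)$, optimality of $y(a)$ gives $EY=|E|$. Consequently,
$$\operatorname{Tr}X-\sum_j\nu_j(\ln\det W_j+n)=\operatorname{Tr}\phi_*(A)+\delta n.\tag{9}$$
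Write $W_j=L_jL_j^T$ with lower triangular $L_j$, and set $C_j=\sqrt{\nu_j(1-x_j^2)}\,L_j$. Consider the following pencil, which has $qn$ auxiliary indices:
$$M(z)=\hat X+z\hat A=\begin{bmatrix}(1-zx_1)I&&&C_1^T\\&\ddots&&\vdots\\&&(1-zx_q)I&C_q^T\\C_1&\cdots&C_q&X+zA\end{bmatrix}.$$
At $z=\pm1$, its Schur complement on the last block is $|E|\pm E+\delta I$. Hence $M(z)\succ0$ for $|z|\le1$.

Let $U_k$ consist of the auxiliary indices and $V_k\setminus J_k$. Let $\Sigma_k(z)$ be the Schur complement on $J_k$ of the principal submatrix of $M(z)$ indexed by $U_k\cup J_k$. Since $U_k\cup J_k=U_{k+1}\cup J'_{k+1}$, the block $\Sigma_{k+1}^{11}$ is the Schur complement of $\Sigma_k$ on $J'_{k+1}$. Thus
$$\Sigma_k(z)\succeq\Sigma_{k+1}^{11}(z).\tag{10}$$

Fix $k$. Choose a basis $\{u_i\}$ of $\mathbf R^{U_k}$ in which the form $M(z)$ is diagonal, with entries $1-z\theta_i$. Then $|\theta_i|<1$. Let $g_i$ and $a_i$ be the restrictions of $\hat Xu_i$ and $\hat Au_i$ to $J_k$. By (2), $a_i$ vanishes on $N_k$, and
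$$\Sigma_k(z)=(X+zA)_{J_kJ_k}-\sum_i\frac{(g_i+za_i)(g_i+za_i)^T}{1-z\theta_i}.\tag{11}$$
Put $b_i=a_i+\theta_ig_i$. Let $w_i$ agree with $b_i$ on $J_k'$ and with $g_i$ on $N_k$, so that $D_k(\theta_i)w_i=b_i$. Define
$$\mu_k=\sum_i\frac{w_iw_i^T}{1-\theta_i^2}\,\delta_{\theta_i}+\frac12\sum_{x=\pm1}D_k(x)\Sigma_k(x)D_k(x)\,\delta_x .$$
We claim that
$$\Sigma_k(z)=(1-z^2)\int\frac{D_k(x)\,d\mu_k(x)\,D_k(x)}{1-zx}.$$
Indeed, $g_i+za_i=(1-z\theta_i)g_i+zb_i$, and
$$\frac{1-z^2}{(1-\theta^2)(1-z\theta)}=\frac{1+z\theta}{1-\theta^2}-\frac{z^2}{1-z\theta}.$$
So each side differs from $-\sum_iz^2b_ib_i^T/(1-z\theta_i)$ by an affine function of $z$. The two sides also have the same limits at $z=\pm1$, which proves the claim. Now (10) is (6) with $\gamma=1$.

When (11) is substituted into the definition of $\mu_k$, the sums over $i$ cancel in the following three integrals, leaving
$$\int d\mu_k^{12}=A_{J_k'N_k},\qquad\int x\,d\mu_k^{22}=A_{N_kN_k},\qquad\int d\mu_k^{22}=X_{N_kN_k}.$$
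This gives (5).

Finally, the columns of $C_j$ numbered by $N_k$ vanish on $V_{k-1}$. The corresponding auxiliary coordinates are therefore decoupled from the rest of $U_k$, and their unit vectors can be included in $\{u_i\}$, with $\theta_i=x_j$. They contribute $\nu_jT_{kj}\delta_{x_j}$ to $\mu_k$, where
$$T_{kj}=(L_j)_{N_kN_k}(L_j)_{N_kN_k}^T .$$
This gives (4). Since $\prod_k\det T_{kj}=\det W_j$, the cost equals (9). The eigenvalue bounds pass from $W_j$ to $T_{kj}$, which is a Schur complement in a principal submatrix of $W_j$. □

### 3.2 Passing to finitely many LMIs

Fix an integer $h\ge1$ and an even integer $s\ge2$, and put $\rho=1-2^{-h}$, $\gamma=1-2^{-s}$. The points $\pm(1-2^{-i})$, $0\le i\le h$, cut $[-1,1]$ into $2h+2$ segments. Those contained in $[-\rho,\rho]$ are called *inner*.

Let $\Delta$ be an inner segment and $\Delta'$ any segment. On $\Delta\times\Delta'$, the largest value of $1-zx$ is at most three times the smallest. For segments of opposite signs this is clear. Otherwise $1-zx=a+b-ab$ with $a=1-|z|$, $b=1-|x|$. Here $a$ varies by a factor of 2, and either $b$ does too, or $b$ never exceeds the smallest value of $a$.

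If $\bar c$ is the midpoint of the range of $1-zx$, then
$$\kappa_{\Delta\Delta'}(z,x)=\frac{1-\big(1-(1-zx)/\bar c\big)^s}{1-zx}$$
is a polynomial of degree less than $s$ in each variable, and
$$\frac\gamma{1-zx}\le\kappa_{\Delta\Delta'}(z,x)\le\frac1{1-zx}\qquad(z\in\Delta,\ x\in\Delta').\tag{12}$$

We use three known facts; see [9] for the first two and [5] for the third.

1. Symmetric matrices $M_0,\dots,M_{2e+1}$ are the moments of a measure on $[\alpha,\beta]$ if and only if the block matrices $[M_{a+b+1}-\alpha M_{a+b}]_{a,b=0}^e$ and $[\beta M_{a+b}-M_{a+b+1}]_{a,b=0}^e$ are positive semidefinite.
2. A symmetric $p\times p$ matrix polynomial of degree at most $2e+1$ is positive semidefinite on $[\alpha,\beta]$ if and only if it equals $(z-\alpha)P_1+(\beta-z)P_2$, where $P_1,P_2$ are sums of squares with Gram matrices of size $(e+1)p$.
3. The hypograph of $(\det T)^{1/p}$ on positive semidefinite $p\times p$ matrices is representable by one LMI of size $2p$ and $O(p)$ LMIs of size at most 2.

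**Theorem 2** *For every elementary $\phi_*$, every $v$ and all $h,s$ as above, there is a semidefinite chain such that*
$$|F(A)-\operatorname{Tr}\phi_*(A)|\le\big(2^{-h}+2\ell^22^{-s}\big)\|A\|_1+3\cdot2^{-h}\Lambda n\qquad(A\in\mathbf S^{(v)}).$$
*The LMIs of stage $k$ have row size at most $s|J_k|$ each and $O(h(s+q))|J_k|$ in total. The stage has $O(h(s^2+q))|J_k|^2$ variables, and $r_k\le(2h+2)s|J'_{k+1}|^2$.*

*Proof* Assign each $x_j$ to a segment containing it. Write $\mu_k=\sum_{\Delta'}\mu_{k\Delta'}$, where $\mu_{k\Delta'}$ is the sum of an arbitrary measure on $\Delta'$ and the terms $\nu_jT_{kj}\delta_{x_j}$ assigned to $\Delta'$. This expresses (4). Keep (5), and replace (6) with the requirement that, for every inner $\Delta$ and all $z\in\Delta$,
$$\sum_{\Delta'}\int\kappa_{\Delta\Delta'}\,D_k\,d\mu_{k\Delta'}\,D_k\succeq\gamma\sum_{\Delta'}\int\kappa_{\Delta\Delta'}\,d\mu^{11}_{k+1,\Delta'}.\tag{13}$$
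In Cost, write $\ln\det T_{kj}=|N_k|\ln t$ with $t=(\det T_{kj})^{1/|N_k|}$, and replace $\ln t$ with its minorant $K(1-t^{-1/K})$, where $K=2^h$.

Only moments of order at most $s+1$ now occur, and (13) is polynomial in $z$ of degree less than $s$. Facts 1 and 2 therefore give $O(h)$ LMIs of size at most $s|J_k|$. Each modified logarithm is handled by Fact 3 and $O(h)$ further LMIs of size 2. The linking variables $\xi_k$ are the moments of order less than $s$ of the measures $\mu^{11}_{k+1,\Delta'}$. This gives the stated sizes.

By (12), condition (13) implies (6) for $|z|\le\rho$, with $\gamma^2$ in place of $\gamma$. Since the objective has only increased, Lemma 1 gives the lower bound on $F$.

Conversely, (12) shows that the solution from Lemma 2 satisfies (13). For this solution $t\ge1/2$ and
$$\ln^2t\le\ln^2(1-|x_j|)\le\frac{x_j^2}{1-|x_j|}\le\frac{2x_j^2}{1-x_j^2}.$$
Since $u-1+e^{-u}\le u^2$ for $u\ge-1$, we have $\ln t-K(1-t^{-1/K})\le K^{-1}\ln^2t$. By (3), the objective increases by at most $2\Lambda n/K$. Letting $\delta\to0$ completes the proof. □

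Taking $\phi=0$, we get the following.

**Corollary 1** *For every $v$ there is a semidefinite chain with $|F(A)-\|A\|_1|\le\epsilon\|A\|_1$ on $\mathbf S^{(v)}$. Its $k$-th stage has $O(\ln(1/\epsilon))$ LMIs of row size $O(\ln(\ell/\epsilon))|J_k|$, and*
$$r_k\le\mathrm O(1)\,|J'_{k+1}|^2\ln(1/\epsilon)\ln(\ell/\epsilon).$$

## 4 Using the representations

### 4.1 Splitting a convex function into elementary ones

Elementary functions are quite special, in that $\phi'$ is operator monotone. Nevertheless, short sums of them are enough. Let $\mathbb H$ be the open upper half-plane. A real-analytic function on an interval is a *Pick function* if it continues to a holomorphic map of $\mathbb H$ into $\mathbb H$.

**Lemma 3** *Let $\psi$ be a real polynomial of degree $e$ with $\psi'>0$ on a bounded interval $(\alpha,\beta)$. On this interval, $\psi$ is a sum of at most $e$ bounded, strictly increasing functions whose inverses are Pick functions.*

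*Proof* The points just above $(\alpha,\beta)$ belong to a single component $\Omega$ of $\psi^{-1}(\mathbb H)$. This component misses the real axis, so $\Omega\subset\mathbb H$. It is simply connected, by the minimum principle for $\operatorname{Im}\psi$. The map $\psi:\Omega\to\mathbb H$ is proper and has degree at most $e$.

Let $\Theta:\Omega\to\mathbb H$ be a conformal bijection. Then $\psi\circ\Theta^{-1}$ is a proper holomorphic self-map of $\mathbb H$, and so corresponds to a finite Blaschke product. It thus has the form
$$c_0+c_\infty w+\sum_i\frac{c_i}{t_i-w},\qquad c_0,t_i\in\mathbf R,\quad c_\infty\ge0,\quad c_i>0,$$
which is a sum of at most $e$ automorphisms of $\mathbb H$. Therefore $\psi=\sum_i\psi_i$ on $\Omega$, where each $\psi_i:\Omega\to\mathbb H$ is a conformal bijection.

Since $0<\operatorname{Im}\psi_i\le\operatorname{Im}\psi$, the reflection principle continues $\psi_i$ across $(\alpha,\beta)$. There it is real and has positive derivative. Its inverse maps $\mathbb H$ onto $\Omega\subset\mathbb H$. Finally, increasing functions with a bounded sum are bounded. □

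**Proposition 1** *Let $f\in\mathcal F$ and $d=d(f,\epsilon)$. Then $f$ is within $2\epsilon$, on $[-1,1]$, of a function $l+\sum_i\lambda_i(\phi_i)_*$ with $O(d^3)$ terms. Here $l$ is affine, $\lambda_i>0$, $\sum_i\lambda_i\le1$, and each $(\phi_i)_*$ is elementary with $\Lambda\le2$ and $q=O(\ln^2(1/\epsilon))$.*

*Proof* We first make the piecewise polynomial approximation convex. Cutting its segments at the zeros of the second derivatives of the non-affine pieces, we get at most $d^2$ segments $\Delta$ with polynomials $P_\Delta$. Each $P_\Delta$ is either concave on $\Delta$ or has $P_\Delta''>0$ inside $\Delta$. Let $g$ be the largest function in $\mathcal F$ satisfying $g\le P_\Delta$ on every $\Delta$. Since $f-\epsilon$ is a candidate, $|f-g|\le\epsilon$.

If $P_\Delta$ is concave, then $g$ is affine on $\Delta$, because it could be replaced there with its chord. Suppose that $P_\Delta''>0$. The same argument with short chords shows that $g$ is locally affine at interior points where $g<P_\Delta$. At an interior point of contact, $g'=P_\Delta'$. Between two such points, $g$ can therefore be replaced with $P_\Delta$ without leaving $\mathcal F$, so the contact points form an interval.

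Thus, apart from finitely many points, $[-1,1]$ consists of at most $3d^2$ intervals on each of which $g'$ is either constant or a polynomial of degree less than $d$ with positive derivative. Apply Lemma 3 to these polynomials, and continue each summand by constants outside its interval. Adding the jumps of $g'$ and normalizing, we get, almost everywhere,
$$g'=\mathrm{const}+\sum_i\lambda_i\sigma_i .$$
There are $O(d^3)$ terms, and each $\sigma_i$ increases from $-1$ to $1$. Since $|g'|\le1$, we have $\sum_i\lambda_i\le1$. The inverse $\chi_i:(-1,1)\to[-1,1]$ of $\sigma_i$ is a Pick function or, for a jump, a constant. With $\Phi_i(y)=\int_0^y\chi_i$, the derivative of $(\Phi_i)_*$ is $\sigma_i$. Hence $g=l+\sum_i\lambda_i(\Phi_i)_*$ for an affine $l$.

It remains to approximate one function $\Phi=\Phi_i$, with derivative $\chi$. By the Löwner–Nevanlinna representation [7, Chap. V], a Pick function on $(-1,1)$ has the form
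$$\chi(y)=\chi(0)+\int_{-1}^1\frac y{1-xy}\,dw(x)$$
with a nonnegative Borel measure $w$. For a constant take $w=0$. The mass of $w$ is at most 1, because $\chi(y)-\chi(-y)\le2$.

Take $h=\lceil\log_2(4/\epsilon)\rceil$, $s=2h$ and $\rho=1-2^{-h}$. Replacing $\chi(y)$ with $\chi(\rho y)$ changes $\Phi$ by at most $2\cdot2^{-h}$. The new representing measure is supported on $[-\rho,\rho]$ and has mass at most 1. By Carathéodory's theorem, its part on each inner segment can be replaced with at most $s$ atoms having the same moments of order less than $s$. By (12), this changes $\chi(\rho y)$ by at most $2^{h-s}=2^{-h}$ for $|y|\le1$.

After slightly moving an atom at 0, if there is one, we obtain a function
$$\chi(0)+\sum_j\frac{w_jy}{1-x_jy},\qquad 0<|x_j|<1,$$
with at most $4h^2$ terms. It equals $\phi'$ for $\nu_j=w_j/x_j^2$ and $c=\chi(0)-\sum_jw_j/x_j$. We have $\Lambda\le2$ and $|\phi-\Phi|\le\epsilon$, whence $|\phi_*-\Phi_*|\le\epsilon$. □

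### 4.2 General convex trace functions

**Theorem 3** *Let $f\in\mathcal F$, and put $\sigma=d(f,\epsilon)^3\ln^3(\ell/\epsilon)$. For every $v$ there is a semidefinite chain with*
$$|F(A)-\operatorname{Tr}f(A)|\le3\epsilon n\qquad(A\in\mathbf S^{(v)},\ \|A\|\le1).$$
*The LMIs of stage $k$ have row size $O(\ln(\ell/\epsilon))|J_k|$ each and $O(\sigma)|J_k|$ in total. The stage has $O(\sigma)|J_k|^2$ variables, the linking ones included.*

*Proof* Apply Theorem 2 to each term in Proposition 1. Since $\|A\|_1\le n$ and $\Lambda\le2$, suitable $h=O(\ln(1/\epsilon))$ and $s=O(\ln(\ell/\epsilon))$ give error at most $\epsilon n$. Place these chains side by side, add their objectives with weights $\lambda_i$, and add $\operatorname{Tr}l(A_{N_kN_k})$ at stage $k$. □

**Example: staircase structure.** Consider the bordered block-tridiagonal pattern of [15] with $p\times p$ blocks, for which $|J_k|=3p$ and $m\le n/p$. For fixed $\alpha\ge1$, Theorem 3 represents $\operatorname{Tr}|A|^\alpha$ on the unit ball within absolute accuracy $\epsilon$. The LMIs have row size of order $p\ln(n/\epsilon)$, and the total number of variables is at most of order $np\ln^6(n/\epsilon)$. Dense formulations use LMIs of size at least $n$ and at least $n^2/2$ variables.

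The same bounds hold for $\operatorname{Tr}(A\ln A)$ on $0\preceq A\preceq I$. They also hold for $\operatorname{Tr}e^A$ on $-2\beta I\preceq A\preceq0$, $\beta\ge1$, with $n\beta/\epsilon$ in place of $n/\epsilon$.

*Remark 1* For $\|A\|\le1$, the sum of the $j$ largest eigenvalues of $A$ equals
$$\min_{|t|\le1}\Big\{jt+\tfrac12\operatorname{Tr}(A-tI)+\tfrac12\|A-tI\|_1\Big\}.$$
Corollary 1 with accuracy $\epsilon/n$ represents this sum within $\epsilon$, with $t$ as one more linking variable.

## 5 Limits of the representations

In this section the stages are arbitrary convex sets. As in Abelson's work on distributed computation [1], we measure the interaction of two groups of data by a matrix of mixed differences. Convexity and the Borsuk–Ulam theorem take the place of smoothness of the messages; compare the use of that theorem in [10].

### 5.1 An exchange argument

**Lemma 4** *Fix a chain and $k<m$, and let $\mathbb S$ be the unit sphere of a Euclidean space of dimension greater than $r_k$. Let $A(u,u')\in\mathbf S^{(v)}$ be continuous on $\mathbb S\times\mathbb S$, with the entries in $V_k\times V_k$ depending only on $u$ and the other entries only on $u'$. Suppose that $f$ is continuous and $|F-\operatorname{Tr}f|\le\delta$ in a neighborhood of these matrices, where $\delta>0$. Put $\Psi(u,u')=\operatorname{Tr}f(A(u,u'))$. Then, for some $u\in\mathbb S$,*
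$$\Psi(u,-u)+\Psi(-u,u)-\Psi(u,u)-\Psi(-u,-u)\le6\delta.$$

*Proof* Take a fine triangulation of $\mathbf S^{(v)}$. At the vertices of the simplices meeting our family, choose feasible $(\xi,t)$ with $\sum_jt_j\le\operatorname{Tr}f+3\delta/2$, and interpolate affinely. By convexity of the stages, this gives a feasible solution depending continuously on $A$. If the triangulation is fine enough, its objective is at most $\operatorname{Tr}f(A)+2\delta$.

By the Borsuk–Ulam theorem, there is $u$ such that $\xi_k$ takes the same value at $A(u,u)$ and $A(-u,-u)$. Exchanging the stages $k+1,\dots,m$ of these two solutions gives
$$F(A(u,-u))+F(A(-u,u))\le\Psi(u,u)+\Psi(-u,-u)+4\delta .$$
It remains to use $|F-\operatorname{Tr}f|\le\delta$ on the left. □

**Test matrices.** Let $R\ge2$, and let the numbers $\alpha_1,\dots,\alpha_R,\beta_1,\dots,\beta_R$ be at mutual distances at least $\Gamma>0$. Let $W_a\succ0$ be $p\times p$ matrices with $\sum_aW_a=I$. Put $H=\operatorname{Diag}\{\alpha_aI_p\}$, and let $E$ be the column of blocks $W_a^{1/2}$. The matrix $[E,HE,\dots,H^{R-1}E]$ is nonsingular, by the Vandermonde formula. Gram–Schmidt orthogonalization of its columns brings $H$ to a block-tridiagonal form that depends continuously on the weights $W_a$.

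Do the same for the nodes $\beta_c$ with weights $W_c'$. Reverse the order of the blocks in the first matrix, and join the two matrices by the off-diagonal block $bI_p$. The resulting block-tridiagonal matrix is orthogonally similar to
$$\begin{bmatrix}\operatorname{Diag}\{\alpha_aI\}&bB\\bB^T&\operatorname{Diag}\{\beta_cI\}\end{bmatrix},\qquad B_{ac}=W_a^{1/2}(W_c')^{1/2},\qquad\|B\|=1.$$
For $|b|\le\Gamma/4$, the $p$ eigenvalues issuing from $\alpha_a$ stay within $|b|$ of it, and their sum is
$$p\alpha_a+b^2\sum_c\frac{\langle W_a,W_c'\rangle}{\alpha_a-\beta_c}+O(pb^4\Gamma^{-3}).\tag{14}$$
The same holds with the two sides interchanged. The coefficient of $b^2$ comes from second-order perturbation theory. The remainder follows from Cauchy's estimate, since the sum is an even holomorphic function of $b$ for $|b|<\Gamma/2$ and stays within $p\Gamma/2$ of $p\alpha_a$.

### 5.2 Which functions have small chains

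**Theorem 4** *There is an absolute constant $C$ with the following property. Let $f\in\mathcal F$, and let $R\ge4$ be a power of 2. Suppose that a chain for tridiagonal matrices of order $2R$ satisfies $|F(A)-\operatorname{Tr}f(A)|\le R^{-18}$ whenever $\|A\|\le1$. Then, with $r=\max_kr_k$,*
$$d(f,C/R)\le C(r+1)^2\ln R .$$

*Proof* Cut $[-1,1]$ into $R$ equal cells. For each point $y_0$ trisecting a cell, choose a maximizer $\alpha$ of $f(y)-10R(y-y_0)^2$. Then $|\alpha-y_0|\le1/(10R)$. Since a parabola touches the convex function $f$ from above at $\alpha$, the derivative $f'(\alpha)$ exists and
$$0\le f(y)-f(\alpha)-f'(\alpha)(y-\alpha)\le10R(y-\alpha)^2.\tag{15}$$
This gives two nodes $\alpha_a,\beta_a$ in the $a$-th cell. The nodes are at distance at least $\Gamma=1/(3R)$ from each other and from $\pm1$.

Use the test matrices with $p=1$ and $b^2=R^{-11}$. They have norm less than 1. By (14) and (15),
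$$\operatorname{Tr}f(A)=\mathrm{const}+b^2W^TLW'+O(R^4b^4),\qquad L_{ac}=\frac{f'(\alpha_a)-f'(\beta_c)}{\alpha_a-\beta_c},$$
where $W,W'$ are the vectors of weights. Note that $\|L\|\le6R^2$.

Call a segment *dyadic* if it is obtained from $[-1,1]$ by repeated bisection. Consider any $r+2$ dyadic segments of a common length $\lambda\ge8/R$, at mutual distances at least $4(r+2)\lambda$. Select one node $\beta_c$ in each. Let $\mathbb S$ consist of the unit vectors in $\mathbf R^R$ with zero sum that are supported on the selected indices. Let $\Pi$ be the orthogonal projector of $\mathbf R^R$ onto the vectors with zero sum. Apply Lemma 4, at the middle of the matrix, to the positive weights
$$W(u)=\frac{\mathbf 1}R-\frac{\Pi Lu}{12R^3},\qquad W'(u')=\frac{\mathbf 1}R+\frac{u'}{2R}.$$
We obtain $u\in\mathbb S$ with
$$\frac{b^2}{6R^4}\|\Pi Lu\|_2^2\le6R^{-18}+O(R^4b^4).$$
Hence there is a number $\tau$ such that $(Lu)_a=\tau+O(R^{-3/2})$ for all $a$.

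Let $u_*$ be an entry of $u$ of largest modulus, so that $|u_*|\ge R^{-1/2}$. Let $\beta_*$ be its node and $\Delta$ the segment in which this node was selected. Define
$$H_0(\zeta)=\sum_c\frac{u_c}{u_*}\,\frac{\zeta-\beta_*}{\zeta-\beta_c},\qquad H_1(\zeta)=\sum_c\frac{u_c}{u_*}\,\frac{\zeta-\beta_*}{\zeta-\beta_c}\,f'(\beta_c).$$
Multiplying the relation for $(Lu)_a$ by $(\alpha_a-\beta_*)/u_*$ and putting $\tau'=\tau/u_*$, we get
$$f'(\alpha_a)H_0(\alpha_a)=H_1(\alpha_a)+\tau'(\alpha_a-\beta_*)+O(1/R).\tag{16}$$
The separation of the segments gives $|H_0-1|\le1/2$ and $|H_1|\le3/2$ on the complex disc $|\zeta-\beta_*|\le2\lambda$. Some $\alpha_a\in\Delta$ is at distance at least $\lambda/4$ from $\beta_*$, so (16) gives $|\tau'|\lambda=O(1)$.

Therefore $\Xi=(H_1+\tau'(\zeta-\beta_*))/H_0$ is holomorphic and $O(1)$ on the disc, and it agrees with $f'$ up to $O(1/R)$ at one point of every cell in $\Delta$. Both $\Xi$ and $f'$ have variation $O(1)$ on $\Delta$, whence $\int_\Delta|f'-\Xi|=O(1/R)$. The Taylor polynomial of $\Xi$ at $\beta_*$ of degree $\log_2R$ has error $O(1/R)$ on $\Delta$. Integrating, we see that $f$ is within $C/R$ on $\Delta$ of a polynomial of degree at most $1+\log_2R$, for an absolute constant $C\ge4$.

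Call a dyadic segment *bad* if it admits no such approximation. Segments of length at most $4/R$ are not bad. For every other length, we have shown that $r+2$ segments separated as above cannot all be bad. Thus there are $O((r+1)^2)$ bad segments of each length. Starting with $[-1,1]$ and bisecting the bad segments, we end with $O((r+1)^2\ln R)$ segments, none of them bad. Increasing $C$ completes the proof. □

We can now answer the question of Sect. 1. Below, $\operatorname{polylog}(t)$ stands for a bound $C_f\ln^{C_f}t$, with $C_f$ depending only on $f$.

**Theorem 5** *For a convex 1-Lipschitz function $f$ on $[-1,1]$, the following are equivalent.*

(i) *$d(f,\epsilon)\le\operatorname{polylog}(1/\epsilon)$ for all $\epsilon$.*

(ii) *For all $n$, $v$ and $\epsilon$, some semidefinite chain represents $\operatorname{Tr}f(A)$ within $\epsilon$ on $\{A\in\mathbf S^{(v)}:\|A\|\le1\}$, with stage $k$ having total row size at most $|J_k|\operatorname{polylog}(n/\epsilon)$ and at most $|J_k|^2\operatorname{polylog}(n/\epsilon)$ variables.*

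(iii) *For all $n$ and $\epsilon$, some chain of convex sets with $\max_kr_k\le\operatorname{polylog}(n/\epsilon)$ represents $\operatorname{Tr}f(A)$ within $\epsilon$ on the tridiagonal $n\times n$ matrices of norm at most 1.*

*Proof* Theorem 3, applied with $\epsilon/(3n)$, shows that (i) implies (ii). Clearly (ii) implies (iii). Theorem 4, with $R$ the smallest power of 2 exceeding $C/\epsilon$, shows that (iii) implies (i). □

### 5.3 The sharp bound for the trace norm

**Theorem 6** *There is an absolute constant $c_0>0$ with the following property. Consider block-tridiagonal matrices of order $n\ge8p$ with $p\times p$ blocks, and let $0<\epsilon\le c_0$. Every chain satisfying $|F(A)-\|A\|_1|\le\epsilon\|A\|_1$ for all such matrices has*
$$\max_kr_k\ge c_0\,p^2\min\{n/p,\ \ln^2(1/\epsilon)\}.$$

Since $\ell=2$ for this pattern, Corollary 1 attains the bound up to an absolute factor whenever $n/p\ge\ln^2(1/\epsilon)$. Letting $\epsilon\to0$, we also see that an exact chain needs at least $c_0np$ linking variables at some stage. Approximation therefore cannot be avoided.

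*Proof* Let $t\ge2$ be an integer with $2t^2\le n/p$, and put $R=t^2$. We use Newman's nodes [16], $\alpha_a=e^{-a/t}$ and $\beta_a=-\alpha_a$, for which one can take $\Gamma=e^{-t}/t$. Pad the test matrices with zeros to order $n$. By (14),
$$\|A\|_1=\mathrm{const}+2b^2\sum_{a,c}K_{ac}\langle W_a,W_c'\rangle+O(pRb^4\Gamma^{-3}),\qquad K_{ac}=\frac1{\alpha_a+\alpha_c}.$$
The Cauchy matrix $K$ is positive definite, and
$$(K^{-1})_{aa}=2\alpha_a\prod_{c\ne a}\Big(\frac{\alpha_a+\alpha_c}{\alpha_a-\alpha_c}\Big)^2\le2\prod_{j\ge1}\coth^4\frac j{2t}\le2e^{\pi^2t},$$
because $\int_0^\infty\ln\coth x\,dx=\pi^2/8$. Hence $\lambda_{\min}(K)\ge e^{-\pi^2t}/(2R)$.

The symmetric $p\times p$ matrices of rank at most $p/2$ form an algebraic cone of codimension $\binom{\lceil p/2\rceil+1}2\ge p^2/8$. A generic subspace $\mathcal E$ of this dimension meets the cone only at 0. Suppose that $\max_kr_k<(R-1)\dim\mathcal E$, and let $\mathbb S$ be the unit sphere of $\mathcal E^{R-1}$.

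For $u\in\mathbb S$ and $a<R$, obtain $U_a(u)$ from $Mu_a$ by clipping its eigenvalues to $[-1,1]$. By compactness, the scalar $M$ can be taken so large that, for every $u$, some $U_a(u)$ has more than $p/2$ eigenvalues equal to $\pm1$. Put $U_R=-\sum_{a<R}U_a$. All these maps are odd and continuous. Apply Lemma 4, with $\delta=4\epsilon pR$, to the weights
$$W_a=\frac1R\Big(I+\frac{U_a(u)}{2R}\Big),\qquad W_a'=\frac1R\Big(I-\frac{U_a(u')}{2R}\Big).$$
Since $\sum_{a,c}K_{ac}\langle U_a,U_c\rangle\ge\lambda_{\min}(K)\,p/2$, we get
$$pb^2R^{-4}\lambda_{\min}(K)\le24\epsilon pR+O(pRb^4\Gamma^{-3}).$$
Take $b=e^{-C_1t}$ with a sufficiently large absolute constant $C_1$. The inequality then forces $\epsilon\ge e^{-C_2t}$ for an absolute constant $C_2$.

Consequently, $\max_kr_k\ge(t^2-1)p^2/8$ whenever $t\ge2$, $2t^2\le n/p$ and $\epsilon<e^{-C_2t}$. For small $c_0$ such $t$ exist, and the largest of them gives the result. □
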